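# Temporal Lifting and Infinite-Horizon Universality of Neural ODEs: The Critical Clock for Chaotic Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing universal approximation theorems for neural ODEs require a finite horizon or non-chaotic dynamics. We settle the infinite-horizon problem for chaotic flows. It has a negative answer in physical time and a positive answer after a temporal lifting $t\mapsto\tau(t)$. In lifted time, one fixed shallow ReLU neural ODE with bounded state follows all trajectories of any flow on the $d$-dimensional cube, forever and to any accuracy. We also determine how fast the clock must grow. For $C^r$ flows with top Lyapunov exponent $\lambda$, the clock $e^{\kappa t}$ suffices if $\kappa>\lambda d/r$. If $\kappa<\lambda d/r$, it generically fails for every network, at almost every chaotic initial condition.

**MSC 2020 codes:** 68T07; 41A46; 37C10; 37D25.

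**Contents.** 1. Introduction · 2. Preliminaries · 3. Main Theorem · 4. Validation on Chaotic Systems · 5. Example Algorithm

## 1. Introduction

A neural ODE [2] has finitely many weights, but is used to model trajectories of unbounded duration. The classical theorem of Funahashi and Nakamura [3] approximates the vector field and applies Grönwall's inequality, so the network must be changed whenever the horizon grows.

Guarantees on all of $[0,\infty)$ have relied on stability. Hanson and Raginsky [4] treat incrementally stable systems. Ságodi and Park [5] treat Morse–Smale systems and normally hyperbolic continuous attractors. They obtain error $\varepsilon$ for all time, outside a set of initial conditions of measure $\delta$. Li and Matzakos [6] obtain long-time guarantees through restarts from data or a stable periodic orbit.

However, chaotic systems, which are the standard test for learned dynamics, lie outside these guarantees for a freely running network. Is there an infinite-horizon universal approximation theorem that includes them?

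We show that the answer depends on the clock, and we find the exponential rate at which it changes.

### 1.1. Temporal Lifting as Latent Computation

Camlin [1] proposes to integrate a flow in a latent time that is dilated where the physical dynamics are ill-conditioned. Learned dilations are also used for stiff neural ODEs [7]. We borrow this idea, though no result, from [1], and we let the dilation grow without bound. The network spends the extra time recomputing the trajectory from its initial condition at increasing precision.

We prove three things:

1. With a sufficiently large dilation, one network is universal on $[0,\infty)$, with no stability hypothesis and no exceptional set.
2. For $C^r$ flows, any exponential rate above $\lambda d/r$ suffices in the $\varepsilon$–$\delta$ sense of [5].
3. No smaller rate suffices, whatever the width, depth or latent dimension. In particular, the theorem of [5] does not extend to chaos in physical time.

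### 1.2. Motivation and sources of the method

The construction draws on analog and reversible computation. Storing a symbol sequence in a real number goes back to [8, 9], and iterating a map with a clocked ODE to [10]. Uncomputation comes from [11], and arithmetic with few registers from [12]. A finite vocabulary of flows appears in [13], and fixed recurrent networks that gain accuracy with running time in [14].

Polynomial ODEs compute all computable functions on compact intervals [15], and one such ODE can follow any single continuous curve forever [16]. Those fields are not globally Lipschitz, so they can hide any dilation in an unbounded state.

The lower bound combines metric entropy [17] with Yomdin's reparametrization argument [18], whose case of curves we reprove. Burguet [19] used that argument to study Lyapunov exponents of Lebesgue-typical points.

## 2. Preliminaries

### 2.1. Flows and Lyapunov Exponents

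Let $Q=[-1,1]^d$, with volume normalized to one. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the associated operator norms.

A *flow* is a continuous map $\Phi:[0,\infty)\times Q\to Q$ with $\Phi_0=\mathrm{id}$ and $\Phi_{t+u}=\Phi_t\circ\Phi_u$. Smoothness of $\Phi$ is meant jointly in $(t,x)$. A $C^r$ vector field that leaves $Q$ forward invariant generates a $C^r$ flow. Smooth dynamics on any compact forward-invariant subset of $\mathbb R^d$ take this form after rescaling and a cutoff.

For a $C^1$ flow define

$$\lambda_-(x)=\liminf_{n\to\infty}\tfrac1n\log\|D\Phi_n(x)\|,$$

$$\lambda_+(x)=\inf\Big\{\lambda\ge0:\ \max_{0\le m\le n}\big(\log\|D\Phi_{n-m}(\Phi_mx)\|-\lambda(n-m)\big)=o(n)\Big\}.$$

At Lyapunov-regular chaotic points, both equal the top Lyapunov exponent (Section 4).

For $r\in\{2,3,\dots,\infty\}$, let $\mathcal H^r$ be the set of $C^r$ diffeomorphisms of $Q$ that fix $\partial Q$ pointwise. It is open in the complete space of $C^r$ maps $Q\to\mathbb R^d$ fixing $\partial Q$, so it is a Baire space. *Generic* means belonging to a countable intersection of dense open sets.

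We write $\Phi^h_t=h^{-1}\circ\Phi_t\circ h$ for the same system in other coordinates. Its exponents at $x$ are those of $\Phi$ at $h(x)$.

### 2.2. Neural ODEs and Temporal Lifting

A *neural ODE* is a system

$$z(0)=\mathrm{Enc}(x),\qquad \frac{dz}{ds}=V(z),\qquad U(x,s)=\mathrm{Dec}(z(s)).$$

Here $\mathrm{Enc}$, $V$ and $\mathrm{Dec}$ are finite feedforward networks with real weights. Their activations belong to a fixed countable family of globally Lipschitz functions, which includes the identity and $\sigma(u)=\max(u,0)$. Time-dependent fields are covered by appending $s$ to the state.

A *clock* is an increasing homeomorphism $\tau$ of $[0,\infty)$. The model *tracks $x$ within $\varepsilon$* if

$$|U(x,\tau(t))-\Phi_t(x)|\le\varepsilon\qquad\text{for all }t\ge0 .$$

The clock may be *common* to all $x$. It may also be *learned*, meaning that it is the inverse of $s\mapsto\theta(x,s)$ for an additional decoder output $\theta$. Physical time is the common clock $\tau(t)=t$.

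## 3. Main Theorem

**Theorem 3.1 (Critical Clock Theorem).** *For every $d$ there is a neural ODE*

$$\mathcal N_d:\qquad \frac{dz}{ds}=W_2\,\sigma(W_1z+b_1),$$

*of dimension and width $O(d^3)$, that satisfies (i) and (ii). Its initial state is a fixed affine function of $x$ and one real number $c$. Its decoder is a coordinate projection. In (i) and (ii), its state stays in a compact set depending only on $d$.*

**(i) Universality.** *For every flow $\Phi$ and $\varepsilon>0$, there are a number $c$ and a smooth common clock with which $\mathcal N_d$ tracks every $x\in Q$ within $\varepsilon$.*

**(ii) Sufficient clocks.** *Let $\Phi$ be $C^r$ with $2\le r<\infty$, and let $\kappa,\varepsilon,\delta>0$. For suitable $c$ and $C$, with the clock $\tau(t)=C(e^{\kappa t}-1)$, the model $\mathcal N_d$ tracks within $\varepsilon$ all points with*

$$\lambda_+(x)<\kappa r/d,$$

*except for a set of volume less than $\delta$. If $\Phi$ is real-analytic, every point can be tracked with $\tau(t)=C((1+t)^{d+3}-1)$.*

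**(iii) Necessary clocks.** *Let $\Phi$ be any $C^\infty$ flow, let $2\le r<\infty$, and let $h\in\mathcal H^r$ be generic. For every $\gamma>0$ there is $\varepsilon>0$ with the following property. For every neural ODE and every $\kappa>0$, almost every point of $\Phi^h$ that is tracked within $\varepsilon$, with a common or learned clock $\tau(t)=O(e^{\kappa t})$, satisfies*

$$\lambda_-(x)\le\kappa r/d+\gamma .$$

*For generic $h\in\mathcal H^\infty$ and clocks of polynomial growth, the same holds with the conclusion $\lambda_-(x)\le\gamma$.*

*Proof.* Steps 1–4 prove (i) and (ii). Steps 5–7 prove (iii).

**Step 1: A ReLU field executes shears exactly.**

Define $H$ by $H(0)=0$ and

$$H'(u)=\max(-1,\min(u,1))=\sigma(u+1)-\sigma(u-1)-\sigma(1).$$

Thus $H(u)=|u|-\frac12$ for $|u|\ge1$. Put

$$I(u)=\int_{\mathbb R}\sigma(u-H(s))\,ds .$$

Then $I(u)=0$ for $u\le0$. For $u\ge\frac12$, the derivative $I'(u)$ is the length of $\{H<u\}$, which is $2u+1$. Hence $I(u)=u^2+u+\text{const}$ on that range.

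A *shear* of $\mathbb R^m$ adds to one coordinate $w_i$ a finite sum $\sum_k\alpha_kI(\ell_k(w))$, where the $\ell_k$ are affine and do not involve $w_i$.

*Claim.* Given shears $S_1,\dots,S_J$ and $R>0$, there is a one-hidden-layer ReLU equation on $\mathbb R^{m+2J}$ with the following property. For fixed initial values of the last $2J$ coordinates, the first $m$ undergo $S_1,\dots,S_J,S_1,\dots$ in consecutive time intervals of equal length. This holds provided the initial value and all the results lie in $[-R,R]^m$, and the state then stays in a fixed compact set.

The system $\dot p=H'(q)$, $\dot q=-H'(p)$ conserves $H(p)+H(q)$. Its solution through $(A,0)$, with $A\ge2$, is therefore periodic, with some period $\Pi$. While $p\ge1$, it is given by $q=-s$ and $p=A-H(s)$. So $p-A=-H(s)$ for $|s|\le A-\frac12$, and $p-A\le1-A$ during the rest of the period. In particular $\Pi\ge2A-1$.

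Divide the period into $J$ equal intervals. Take $J$ copies $(p_j,q_j)$ of the oscillator, with $p_j$ peaking at the midpoint of the $j$th interval. If $S_j$ changes coordinate $i_j$, set

$$\dot w_i=\sum_{j:\,i_j=i}\ \sum_k\alpha_{jk}\,\sigma\big(\ell_{jk}(w)+p_j-A\big).\tag{1}$$

Let $R'$ be $R$ plus the maximum of $\sum_k|\alpha_{jk}|I(\ell_{jk}(w))$ over $j$ and $w\in[-R,R]^m$. Let the integer $M\ge1$ bound all $|\ell_{jk}|$ on $[-R',R']^m$. Choose $A>J(M+1)$.

Then $\Pi/J>2M+1$, so $p_j-A\le-M$ outside the $j$th interval. As long as $|w|\le R'$, only the terms with index $j$ act during that interval. Their $\ell_{jk}(w)$ stay constant, so integrating (1) gives exactly $S_j$, and $|w|\le R'$ throughout. Uniqueness of solutions proves the claim.

**Step 2: One number stores an infinite program.**

Consider a machine with $O(d)$ real registers. An *instruction* adds to one register one of

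$$\pm\tfrac12,\qquad \pm\tfrac12w_j,\qquad \pm\tfrac12w_jw_k,$$

where $w_j,w_k$ are other registers. The inverse of an instruction is an instruction. Number the instructions $1,\dots,N$, with $N=O(d^3)$, and let $0$ mean "idle". We construct one equation that runs any infinite program $a_0,a_1,\dots$ whose registers stay in $[-4,4]$, at one instruction per period.

Let $B=2N+10$. For $|u|\le B-1$, a flag $e\in\{0,1\}$ and $B_e=(2e-1)B$, the formula for $I$ gives

$$I(B_e+u)-I(B_e-u)=(4B+2)\,eu,\tag{2}$$

$$I(B_e+u)+I(B_e-u)-2I(B_e)=2eu^2.\tag{3}$$

Since $4w_jw_k=(w_j+w_k)^2-(w_j-w_k)^2$, the operation "perform a given instruction if $e=1$" is a shear. If $e=0$, its terms in (1) vanish identically. For a linear instruction realized by (2), their sum has constant sign, so the register moves monotonically.

The function $\chi(u)=\frac12[I(u)-2I(u-1)+I(u-2)]$ equals $0$ for $u\le0$ and $1$ for $u\ge3$. If $y$ is within $\frac14$ of an integer $a$, then for every integer $\iota$,

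$$\chi\big(6(y-\iota)+\tfrac92\big)=\mathbf 1[a\ge\iota].\tag{4}$$

Put $b=8N+1$ and $y_n=\sum_{k\ge0}a_kb^{-|n-k|}$. For $n\ge0$ we have $|y_n-a_n|\le\frac14$ and

$$y_{n+1}=-y_{n-1}+(b+b^{-1})y_n-(b-b^{-1})a_n .\tag{5}$$

With $c=y_0$, we have $y_{-1}=c/b$. Add two tape coordinates holding $(y_{n-1},y_n)$, and flags $e_1,\dots,e_N$ that start at zero. One period consists of the following shears.

1. Add $\mathbf 1[a_n=\iota]$ to each $e_\iota$, using (4).
2. For each $\iota$, perform instruction $\iota$ if $e_\iota=1$.
3. Subtract $\mathbf 1[a_n=\iota]$ from each $e_\iota$.
4. Rotate the tape to $(y_n,-y_{n-1})$. Then turn its second entry into $y_{n+1}$, using (2), (4) and (5).

The rotation consists of three linear shears:

$$(u,v)\to(u+v,v)\to(u+v,-u)\to(v,-u).\tag{6}$$

Step 1, with $R=B$, turns this cycle into $\mathcal N_d$. Its dimension and width are $O(N)$. The $d$ input registers and the $d$ output registers start at $x$, and all other registers start at zero. The decoder reads the output registers.

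**Step 3: Programs for approximation.**

*Claim.* Let $g:Q\to Q$ be continuous and let $\eta\le\frac12$. There is a polynomial map $g_\eta:Q\to(1-\eta)Q$ with $|g_\eta-g|\le3\eta$, and a program that performs

$$(u,v)\mapsto(u,\ v+g_\eta(u)),\qquad u\in Q,\ |v|\le2.$$

The program stays in $[-4,4]$ and returns its $O(d)$ scratch registers to zero. Its length is $O(\eta^{-d/r}\log\frac1\eta)$ if $g$ is $C^r$, and $O(\log^{d+1}\frac1\eta)$ if $g$ is analytic.

Approximate $(1-2\eta)g$ within $\eta/2$ by a polynomial of degree at most $n$ in each variable. By the theorems of Jackson and Bernstein [20], we may take $n=O(\eta^{-1/r})$ in the $C^r$ case and $n=O(\log\frac1\eta)$ in the analytic case.

Expand each component in products $T_{k_1}(u_1)\cdots T_{k_d}(u_d)$ of Chebyshev polynomials. The coefficients have modulus at most $2^d$. Round them to $O(\log(n/\eta))$ binary digits, with total error at most $\eta/2$. This defines $g_\eta$.

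The program uses three operations.

- *Doubling*, with a zero scratch register: $(u,0)\to(u,2u)\to(0,2u)\to(2u,2u)\to(2u,0)$. Its inverse is halving.
- *Loading* a dyadic number in $[-1,1]$, by alternately adding a signed digit and halving. The cost is proportional to the number of digits.
- *Stepping* the pair $(T_{k-1}(u_i),T_k(u_i))$ up or down in $k$, starting from $(u_i,1)$ at $k=0$. This uses (6) and $T_{k+1}=2u_iT_k-T_{k-1}$.

Treat one component at a time. Scale its coefficients by $2^{-l}$, with $l=O(\log(2n))$, so that their moduli sum to at most one. Traverse $\{0,\dots,n\}^d$ along a path that changes one index by one at each step. At each multi-index, load the coefficient, form its product with the Chebyshev values, and add the result to an accumulator. Then undo the product and the loading.

Finally, double the accumulator $l$ times, add it to the component of $v$, and run everything before this addition backwards. The cost is $O((n+1)^d\log(n/\eta))$, which proves the claim.

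**Step 4: Proof of (i) and (ii).**

Choose an integer $q$ such that $|\Phi_u(y)-y|\le\varepsilon/2$ for all $y\in Q$ and $u\le1/q$. Put $t_j=j/q$. Suppose we have maps $F_j:Q\to Q$, with $F_0=\mathrm{id}$, and programs that add $F_j(x)$ to a group of registers.

Block $j$ computes $F_j(x)-F_{j-1}(x)$ in work registers, adds it to the output, and undoes the computation. Each output coordinate moves monotonically from its value in $F_{j-1}(x)$ to its value in $F_j(x)$.

Let $L_j$ be the length of this block. Take any clock with

$$\tau(t_j)-\tau(t_{j-1})\ge\Pi\,(L_j+1).\tag{7}$$

Insert idle instructions so that block $j$ runs inside $[\tau(t_{j-1}),\tau(t_j)]$. Then $x$ is tracked within $\varepsilon$ whenever

$$|F_j(x)-\Phi_{t_j}(x)|\le\varepsilon/2\quad\text{for all }j.\tag{8}$$

Applying Step 3 to each $\Phi_{t_j}$ gives (8) on all of $Q$. This proves (i).

For (ii), choose $0<\lambda<\kappa r/d$ so that $\{\lambda\le\lambda_+<\kappa r/d\}$ has volume less than $\delta/2$. Choose $\gamma>0$ with $\beta:=\lambda+3\gamma<\kappa r/d$. For $M$ large enough, all points of $\{\lambda_+<\lambda\}$, apart from a set of volume less than $\delta/2$, satisfy

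$$\|D\Phi_{k-m}(\Phi_mx)\|\le Me^{\lambda(k-m)+\gamma k}\qquad(0\le m\le k).\tag{9}$$

For $j\ge1$, write $t_j=n+i/q$ with $0\le i<q$. Let $\eta$ be the largest power of two not exceeding $\eta_0e^{-\beta n}$, where $\eta_0$ is small and chosen below.

Start from $(u,v)=(x,0)$ and repeat the following $n$ times: add $(\Phi_1)_\eta(u)$ to $v$, multiply $u$ by $\eta$ through halvings, and apply (6). After every round, $u\in Q$ and $|v|\le\eta$. The successive values of $u$ therefore satisfy

$$|u_{k+1}-\Phi_1(u_k)|\le4\eta .$$

Add $F_j(x):=(\Phi_{i/q})_\eta(u_n)$ to the target registers, and undo the preceding computation.

We verify (8) at points satisfying (9). Put $\Delta_k=u_k-\Phi_k(x)$. Since $\Phi_1$ is $C^2$ and $Q$ is convex,

$$\Delta_{k+1}=D\Phi_1(\Phi_kx)\Delta_k+\xi_k,\qquad|\xi_k|\le4\eta+K|\Delta_k|^2,$$

for a constant $K$. Set $M_n=Me^{\gamma n}$ and $\rho_k=e^{-\lambda k}|\Delta_k|$. Variation of constants and (9) give

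$$\rho_k\le nM_n\Big(4\eta+Ke^{\lambda n}\max_{m<k}\rho_m^2\Big),\qquad 1\le k\le n .$$

For small $\eta_0$, we have $25Kn^2M_n^2e^{\lambda n}\eta\le1$ for every $n$. Induction on $k$ then gives $\rho_k\le5nM_n\eta$. Hence $|\Delta_n|\le5M\eta_0\,ne^{-2\gamma n}$. The finitely many maps $\Phi_{i/q}$ are Lipschitz, so (8) holds when $\eta_0$ is small enough.

By Step 3,

$$L_j=O\big((1+t_j)^2e^{\beta dt_j/r}\big)=O(e^{\kappa t_{j-1}}).$$

Thus $\tau(t)=C(e^{\kappa t}-1)$ satisfies (7) for large $C$.

For an analytic flow, take $\lambda=\log\max(1,\sup\|D\Phi_1\|)$ and $M=\gamma=1$, so that (9) holds everywhere. Step 3 now gives $L_j=O((1+t_j)^{d+2})$. This proves (ii).

**Step 5: Chaotic points that follow a given path form a thin set.**

*Claim.* Let $\Phi$ be $C^\infty$ and $\gamma>0$. There are $\varepsilon_0,C>0$ with the following property. For any $\lambda$, any integer $T\ge1$ and any points $\mathbf y=(y_0,\dots,y_T)$, put

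$$\Gamma(\mathbf y)=\big\{x\in Q:\ \|D\Phi_T(x)\|\ge e^{\lambda T},\ \ |\Phi_n(x)-y_n|\le\varepsilon_0\text{ for }0\le n\le T\big\}.$$

Then every axis-parallel cube $Z$ of side $2\eta$ satisfies

$$\operatorname{vol}(\Gamma(\mathbf y)\cap Z)\le C\eta^{d-1}e^{(\gamma/4-\lambda)T}.\tag{10}$$

Extend $\Phi_1$ to a smooth compactly supported map $g$ of $\mathbb R^d$, and let $L=\max(1,\sup\|Dg\|)$. Fix integers $k,m$ and put $G(u)=g^m(\varepsilon_0u)/\varepsilon_0$, where $g^m$ is the $m$th iterate. For small $\varepsilon_0$, the derivatives of $G$ of orders $1,\dots,k$ have norm at most $L^m$. Below, $C_k$ denotes constants depending only on $k$ and $d$.

Call a curve *tame* on an interval if, after affine reparametrization by $[0,1]$, its derivatives of orders $1,\dots,k$ are bounded by one. Let $\zeta$ be tame and let $y\in\mathbb R^d$. We show that $\{|G\circ\zeta-y|\le1\}$ is covered by $C_kL^{m/k}$ intervals on which $G\circ\zeta$ is tame.

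The chain rule gives $|(G\circ\zeta)^{(k)}|\le C_kL^m$. Cut the interval into at most $C_kL^{m/k}$ pieces on which the rescaled $k$th derivative is at most one. On each piece, the curve is a polynomial $P$ of degree less than $k$, plus a remainder whose derivatives of orders $0,\dots,k$ are at most one.

The set to be covered lies in $\{|P-y|\le2\}$, which is a union of at most $C_k$ intervals. On each of these, Markov's polynomial inequality bounds the rescaled derivatives of $P$ by $C_k$. Cutting each into $C_k$ further pieces makes the curve tame.

Now choose $k$, then $m$, so that $C_kL^{m/k}\le e^{\gamma m/4}$. Then choose $\varepsilon_0$. Let $\ell\subset Q$ be a segment parallel to the $i$th axis. After scaling by $1/\varepsilon_0$, it consists of at most $\lceil2/\varepsilon_0\rceil$ tame pieces. Apply the covering statement $\lfloor T/m\rfloor$ times, with centers $y_m/\varepsilon_0,y_{2m}/\varepsilon_0,\dots$. A tame piece has length at most one, and the remaining iterates multiply lengths by at most $L^m$. Therefore

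$$\int_{\ell\cap\Gamma(\mathbf y)}|\partial_i\Phi_T|\le Ce^{\gamma T/4}.$$

At each point of $\Gamma(\mathbf y)$, some $i$ satisfies $|\partial_i\Phi_T|\ge e^{\lambda T}/d$. Fubini's theorem, summed over $i$, gives (10).

**Step 6: Networks make few different predictions.**

Fix an architecture, $\kappa>0$ and an integer $k$. Restrict to weights in $[-k,k]$ and clocks with $\tau(t)\le ke^{\kappa t}$.

*Claim.* There are finite sets $\mathcal P_T$ of Borel maps $P=(P_0,\dots,P_T):Q\to Q^{T+1}$, with

$$\log\#\mathcal P_T\le CTe^{\kappa T},\tag{11}$$

that have the following property. For any such model, any flow $\Psi$, any $\varepsilon>0$ and all large $T$, some $P\in\mathcal P_T$ satisfies

$$|P_n(x)-\Psi_n(x)|\le2\varepsilon\qquad(0\le n\le T)\tag{12}$$

at every point that is tracked within $\varepsilon$.

For weight vectors $\vartheta,\vartheta'$, each of the three networks is $C$-Lipschitz, grows at most linearly, and changes by at most $C|\vartheta-\vartheta'|(1+|z|)$ at input $z$. With $S=ke^{\kappa T}$, Grönwall's inequality gives

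$$|U_\vartheta(x,s)-U_{\vartheta'}(x,s')|\le Ce^{CS}\big(|\vartheta-\vartheta'|+|s-s'|\big),\qquad s,s'\le S.$$

The same bound holds for $\theta$.

For a common clock, round $\vartheta$ and $\tau(0),\dots,\tau(T)$ to points $\vartheta',s_0,\dots,s_T$ of a grid of mesh $(2CTe^{CS})^{-1}$. Set $P_n(x)=U_{\vartheta'}(x,s_n)$. The rounding error is at most $1/T$.

For a learned clock, round only $\vartheta$. Let $s_n(x)$ be the least $s\le S$ with $|\theta_{\vartheta'}(x,s)-n|\le1/T$, or zero if there is none, and use the same formula for $P_n$. At a tracked point such an $s$ exists, and $|\theta_\vartheta(x,s_n(x))-n|\le2/T$. Since $\Psi$ is uniformly continuous in time, (12) follows for large $T$.

Clipping $P_n$ to $Q$ preserves (12), and counting grid points gives (11). If instead $\tau(t)\le k(1+t)^k$, the same construction bounds $\log\#\mathcal P_T$ by a polynomial in $T$.

**Step 7: Proof of (iii).**

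Keep the data of Step 6. Fix $\gamma,\delta>0$, put $\lambda=\kappa r/d+\gamma$, and take $\varepsilon_0$ from Step 5. Define

$$\mathcal B_T(h,P)=\Big\{x:\ \|D\Phi_T(hx)\|\ge e^{\lambda T},\ \ |\Phi_n(hx)-h(P_n(x))|\le\tfrac{\varepsilon_0}2\text{ for }0\le n\le T\Big\},$$

$$\mathcal O_T=\{h\in\mathcal H^r:\ \operatorname{vol}\mathcal B_T(h,P)<\delta\text{ for all }P\in\mathcal P_T\}.$$

For fixed $x$, the conditions defining $\mathcal B_T$ are closed in $h$. By Fatou's lemma, its volume is upper semicontinuous in $h$. Thus $\mathcal O_T$ is open.

We show that $\bigcup_{T\ge T_0}\mathcal O_T$ is dense for every $T_0$. Given $h$, put

$$\eta=e^{-(\lambda-\gamma/2)T},\qquad K=\big\lceil e^{(\lambda-3\gamma/4)T/r}\big\rceil .$$

Divide $Q$ into $K^d$ equal cubes. Inside the $i$th cube, place a rescaled copy $\psi_i$ of a fixed smooth bump with values in $[0,1]$. The bump equals one on a *core* that occupies a fraction $1-\delta/3$ of the cube. Let the $\omega_i$ be independent and uniform in $[-\eta,\eta]^d$, and set

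$$h_\omega=h+\sum_i\psi_i\,\omega_i .$$

Then $\|h_\omega-h\|_{C^r}\le C\eta K^r\to0$. For large $T$, every $h_\omega$ therefore lies in $\mathcal H^r$ and satisfies $|h_\omega-h|\le\varepsilon_0/2$.

Fix $P\in\mathcal P_T$. If $x$ lies in the $i$th core and in $\mathcal B_T(h_\omega,P)$, then

$$h(x)+\omega_i\in\Gamma\big(h(P_0(x)),\dots,h(P_T(x))\big).\tag{13}$$

The set on the right does not depend on $\omega$. By (10), the event (13) has probability at most

$$C\eta^{-1}e^{(\gamma/4-\lambda)T}=Ce^{-\gamma T/4}.$$

Let $X_i$ be the fraction of the $i$th core on which (13) holds. The $X_i$ are independent, lie in $[0,1]$, and have mean at most $\delta/3$ for large $T$. Since

$$\operatorname{vol}\mathcal B_T(h_\omega,P)\le\delta/3+K^{-d}\sum_iX_i,$$

Hoeffding's inequality gives

$$\Pr\big[\operatorname{vol}\mathcal B_T(h_\omega,P)\ge\delta\big]\le\exp(-2\delta^2K^d/9).$$

Now $K^d\ge e^{(\kappa+\gamma d/(4r))T}$, which dominates (11). A union bound over $\mathcal P_T$ shows that some $h_\omega$ belongs to $\mathcal O_T$. This proves density.

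Intersect these dense open sets over all architectures, all integers $k,T_0$, and all rational $\kappa,\gamma>0$ and $\delta\in(0,1)$. Let $h$ lie in the intersection, and put $\varepsilon=\varepsilon_0/(4\operatorname{Lip}h)$. This number depends on $\gamma$, but not on $\kappa$ or on the model.

Suppose that some model tracks within $\varepsilon$ a non-null set of points of $\Phi^h$ with $\lambda_->\lambda$. By countable subadditivity, there are $k,T_0,\delta$ and a subset of outer volume greater than $\delta$ on which both of the following hold:

- the restrictions of Step 6;
- $\|D\Phi_T(hx)\|\ge e^{\lambda T}$ for all $T\ge T_0$.

By (12) with $\Psi=\Phi^h$, for every large $T$ this subset lies in some $\mathcal B_T(h,P)$. This contradicts the fact that $h\in\mathcal O_T$ for infinitely many $T$. For real $\gamma$ and $\kappa$, use a smaller rational $\gamma$ and then a sufficiently close larger rational $\kappa$.

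Finally, every neighborhood in $\mathcal H^\infty$ contains one defined by a finite $C^r$ norm. For polynomial clocks, repeat the density argument with that $r$ and with $\lambda=\gamma$. Then $K^d$ is exponential in $T$, while $\log\#\mathcal P_T$ is polynomial. ∎

**Remark 3.2 (Geometric Interpretation of the Critical Rate).** To predict a chaotic orbit until time $T$, one must know the system to precision $e^{-\lambda T}$. At that precision, a $C^r$ map in $d$ variables contains about $e^{\lambda dT/r}$ bits. A fixed Lipschitz network extracts only boundedly many bits from its weights per unit of its own time.

The dilation can be exchanged for stiffness. The system $\dot z=aV(z)$, $\dot a=\kappa a$, with $a(0)=C\kappa$, realizes (ii) in physical time. So the global Lipschitz hypothesis in (iii) cannot be dropped. The time integral of the Lipschitz constant in $z$ is the same in both descriptions, just as the Beale–Kato–Majda integral is unchanged by lifting in [1].

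**Remark 3.3 (Scope).** The theorem concerns expressivity in exact arithmetic. The number $c$ carries infinitely many digits, and we claim nothing about training or robustness to noise. Genericity is needed in (iii), since a flow generated by a network tracks itself. We do not decide the borderline case $\kappa=\lambda d/r$.

## 4. Validation on Chaotic Systems

We check, analytically, that the two bounds meet for the standard chaotic systems. Let $\Phi$ be generated by a smooth vector field, and put $A_n=D\Phi_n(x)$.

At a forward Lyapunov-regular point [21, 22], there is a positive definite matrix $\Lambda$ such that $\|A_n\Lambda^{-n}\|$ and $\|\Lambda^nA_n^{-1}\|$ are $e^{o(n)}$. The top exponent $\lambda$ is the logarithm of the largest eigenvalue of $\Lambda$. The identity

$$D\Phi_{n-m}(\Phi_mx)=(A_n\Lambda^{-n})\,\Lambda^{n-m}\,(\Lambda^mA_m^{-1})$$

shows that $\lambda_-(x)=\lambda_+(x)=\lambda$ whenever $\lambda\ge0$. Parts (ii) and (iii) of Theorem 3.1 therefore give the following.

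**Corollary 4.1.** *Suppose the regular points with top exponent $\lambda>0$ form a set $\Sigma$ of positive volume. Let $h\in\mathcal H^r$ be generic, with $2\le r<\infty$, and consider $\Phi^h$ with clocks $O(e^{\kappa t})$.*

- *If $\kappa>\lambda d/r$, then for all $\varepsilon,\delta>0$, the model $\mathcal N_d$ tracks all of $h^{-1}(\Sigma)$ within $\varepsilon$, apart from volume $\delta$.*
- *If $\kappa<\lambda d/r$, there is $\varepsilon>0$ such that every neural ODE tracks only a null subset of $h^{-1}(\Sigma)$ within $\varepsilon$.*

The hypothesis holds whenever there is an ergodic hyperbolic SRB measure with a positive exponent. Indeed, regularity passes along stable manifolds [22], and the stable manifolds of typical points fill a set of positive volume [23]. This includes chaotic Axiom A attractors [24] and the Lorenz attractor [25].

**Table 1.** Clocks for approximation on $[0,\infty)$. Panel B refers to generic coordinates and sufficiently small $\varepsilon$.

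| **Panel A: Sufficient** | Clock | Points tracked |
|---|---|---|
| Continuous flow | Depends on the flow | All |
| $C^r$ flow | $e^{\kappa t}$, $\kappa>\lambda d/r$ | All of exponent $\lambda$, up to volume $\delta$ |
| Analytic flow | $t^{d+3}$ | All |

| **Panel B: Insufficient** | Clock | Points tracked |
|---|---|---|
| $C^r$ coordinates | $e^{\kappa t}$, $\kappa<\lambda d/r$ | Almost none of exponent $\lambda$ |
| $C^\infty$ coordinates | Any polynomial, including $t$ | Almost none of exponent $\lambda$ |

## 5. Example Algorithm

**Algorithm 1.** Programming $\mathcal N_d$ for a $C^r$ flow.

**Input:** A flow $\Phi$, tolerances $\varepsilon,\delta$, and a rate $\kappa$.
**Output:** The digits of $c$ and the clock $\tau$.

1. Choose $q,\beta,\eta_0,C$ as in Step 4. Set $\tau(t)=C(e^{\kappa t}-1)$.
2. For $j=1,2,\dots$, with $j/q=n+i/q$:
   1. Round $\eta_0e^{-\beta n}$ down to a power of two $\eta$.
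   2. Compile $(\Phi_1)_\eta$ and $(\Phi_{i/q})_\eta$ by Step 3, and form $F_j$.
   3. Append idle instructions until the lifted time reaches $\tau((j-1)/q)$.
   4. Append the block that adds $F_j(x)-F_{j-1}(x)$ to the output.
3. The resulting instructions $a_0,a_1,\dots$ define $c=\sum_k a_k(8N+1)^{-k}$.

## References

[1] J. Camlin, Temporal lifting as latent-space regularization for continuous-time flow models in AI systems, arXiv:2510.09805.

[2] R. T. Q. Chen, Y. Rubanova, J. Bettencourt, D. Duvenaud, Neural ordinary differential equations, NeurIPS (2018).

[3] K. Funahashi, Y. Nakamura, Approximation of dynamical systems by continuous time recurrent neural networks, Neural Networks 6 (1993).

[4] J. Hanson, M. Raginsky, Universal simulation of stable dynamical systems by recurrent neural nets, L4DC (2020).

[5] Á. Ságodi, I. M. Park, Universal approximation theorems for dynamical systems with infinite-time horizon guarantees, preprint (2026).

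[6] Z. Li, N. M. Matzakos, Long-time trajectory approximation via SA-NODEs: model predictive and Floquet strategies, arXiv:2608.10738.

[7] J. Standridge, D. Livescu, P. Cizmas, Trajectory-optimized time reparameterization for learning-compatible reduced-order modeling of stiff dynamical systems, arXiv:2603.16583.

[8] C. Moore, Unpredictability and undecidability in dynamical systems, Phys. Rev. Lett. 64 (1990).

[9] H. Siegelmann, E. Sontag, Analog computation via neural networks, Theoret. Comput. Sci. 131 (1994).

[10] M. Branicky, Universal computation and other capabilities of hybrid and continuous dynamical systems, Theoret. Comput. Sci. 138 (1995).

[11] C. Bennett, Logical reversibility of computation, IBM J. Res. Dev. 17 (1973).

[12] M. Ben-Or, R. Cleve, Computing algebraic formulas using a constant number of registers, SIAM J. Comput. 21 (1992).

[13] Y. Cai, Vocabulary for universal approximation: a linguistic perspective of mapping compositions, ICML (2024).

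[14] C. Hutter, V. Abadie, H. Bölcskei, A quantifier-reversal approximation paradigm for recurrent neural networks, preprint (2025).

[15] O. Bournez, M. Campagnolo, D. Graça, E. Hainry, Polynomial differential equations compute all real computable functions on computable compact intervals, J. Complexity 23 (2007).

[16] O. Bournez, A. Pouly, A universal ordinary differential equation, Log. Methods Comput. Sci. 16 (2020).

[17] A. Kolmogorov, V. Tikhomirov, ε-entropy and ε-capacity of sets in function spaces, Uspekhi Mat. Nauk 14 (1959).

[18] Y. Yomdin, Volume growth and entropy, Israel J. Math. 57 (1987).

[19] D. Burguet, Entropy of physical measures for $C^\infty$ dynamical systems, Comm. Math. Phys. 375 (2020).

[20] A. Timan, Theory of Approximation of Functions of a Real Variable, Pergamon (1963).

[21] V. Oseledets, A multiplicative ergodic theorem, Trans. Moscow Math. Soc. 19 (1968).

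[22] D. Ruelle, Ergodic theory of differentiable dynamical systems, Publ. Math. IHÉS 50 (1979).

[23] C. Pugh, M. Shub, Ergodic attractors, Trans. Amer. Math. Soc. 312 (1989).

[24] R. Bowen, D. Ruelle, The ergodic theory of Axiom A flows, Invent. Math. 29 (1975).

[25] W. Tucker, A rigorous ODE solver and Smale's 14th problem, Found. Comput. Math. 2 (2002).
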